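# Adaptive Extremum Localization for Ellipsoidal Signal Fields with Unknown Decay Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous time localization of the maximum of a signal field $F=g(q)$ on $\mathbb R^m$, $m\ge2$, by an agent that measures $F$ along a given bounded trajectory. Here $q$ is an unknown positive definite quadratic form centered at the source, and $g$ is an arbitrary unknown strictly decreasing function. We design an adaptive law, based on stored pairs of equal readings, that estimates the source location and the Hessian of $q$ up to scale. For a stationary source and exact readings, the law is uniformly exponentially convergent if and only if a checkable *level excitation* condition holds. The same condition is necessary for any estimator to converge uniformly, exponentially and robustly. When the measured data satisfy it, the ultimate error is linear in the drift speed and the disturbance bound. For multisine trajectories whose path contains a loop, the persistent excitation condition known for quadratic fields implies level excitation for almost every source. For explicit trajectories with one sinusoid per axis, level excitation holds for every source.

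## I. INTRODUCTION

An agent that localizes a source from signal strength needs a model of how the signal decays. This is often the least reliable part of the problem. The decay may be Gaussian, a power law or logarithmic, it may depend on direction, and the sensor may add an unknown nonlinearity.

In [2], a source is localized from distance measurements, with exponential convergence under persistent excitation (PE) and with robustness to drift. In [3], the coefficients of a path loss law are estimated as well. In [1], Demircioglu, Fadakar and Fidan treat a quadratic field with unknown Hessian. Their main theorem states that a gradient law identifies the Hessian and the extremum exponentially fast if and only if a filtered vector of linear and quadratic monomials of the agent position is PE. They also obtain an $O(\epsilon)$ error under drift of speed $\epsilon$.

For linear regressions such as the one in [1], PE can be relaxed by concurrent learning [4], regressor extension and mixing [5], or hybrid finite time estimation [6]. These methods need the regression to hold, and the regression of [1] is exact only for quadratic fields. Extremum seeking, as in [7], handles more general fields, but does so by steering the agent toward the extremum.

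Unknown monotone decay laws are studied in [8]–[10], using batches of spatially distributed samples. In [11], a point and a Mahalanobis metric are estimated together from paired comparisons. Eliminating an unknown function by matching equal outputs is also an established idea. It appears in chord bisector localization [12] and in the estimation of index models [13], and related ideas are used for Wiener systems [14]. We borrow it here. The difficulty in our setting is that all data lie on a single curve, along which an unknown function of one variable may explain everything. To our knowledge, it has not been determined which trajectories prevent this.

In this paper we extend the stability and drift theorems of [1] from quadratic fields to all strictly decreasing functions of a positive definite quadratic form. The contribution has three parts.

1. We give an excitation condition that, for a stationary source and exact readings, is necessary and sufficient for uniform exponential convergence of our law. It is also necessary for robust uniform exponential convergence of any estimator (Theorem 1). When the measured data satisfy it, drift and disturbances cause proportional errors (Theorem 2).
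2. For multisine trajectories whose path contains a simple closed curve, the PE hypothesis of [1] already implies this condition for almost every source (Theorem 3). The exceptional set can be nonempty.
3. In every dimension $m\ge2$ we give trajectories, with one sinusoid per axis, for which there is no exceptional source (Theorem 4).

We need neither continuity of the decay profile nor the diagonal dominance that [1] assumes for its parameter projection. There are two costs. The scale of the Hessian cannot be identified in this model, and the scheme stores past data instead of running a finite dimensional filter.

Section II defines the problem and Section III presents the scheme. Section IV analyzes stability and convergence. Section V gives examples, and Section VI concludes.

## II. THE EXTREMUM LOCALIZATION PROBLEM

Let $m\ge 2$ and consider the field

$$F(y)=g(q(y)),\qquad q(y)=\tfrac12(y-x)^TH(y-x). \tag{1}$$

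The source location $x\in\mathbb R^m$ and the symmetric positive definite matrix $H$ are unknown. The *profile* $g$ is an unknown strictly decreasing function, defined on an interval that contains all of its arguments below. The field of [1] is the case $g(v)=c_1-v$. Since a positive factor can be moved between $H$ and $g$, we normalize $\operatorname{tr}H=m$. In particular $\|H\|\le m$.

The agent knows its position $y(t)$ and reads

$$f(t)=g(v(t)),\qquad v(t)=\tfrac12\big(y(t)-x(t)\big)^TH\big(y(t)-x(t)\big)+d(t). \tag{2}$$

The disturbance $d$ accounts for model error. It also covers continuous additive sensor noise whenever $g$ has a Lipschitz inverse on an interval containing the exact and noisy readings.

**Assumption 1.** The functions $y$ and $d$ are continuous, and for all $s,t\ge0$,
$$\|y(t)\|\le M_1,\quad \|x(t)\|\le M_2,\quad \|x(t)-x(s)\|\le\epsilon|t-s|,\quad |d(t)|\le\delta .$$

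This assumption is in force throughout. We call $(y(\cdot),f(\cdot))$ the *record*, and call it *nominal* if $\epsilon=\delta=0$.

*Problem 1:* Design an adaptive scheme that estimates $x$ and $H$ from the record without knowledge of $g$, and determine the trajectories for which the estimates converge exponentially.

## III. THE PROPOSED ADAPTIVE ESTIMATION AND LOCALIZATION SCHEME

Put $n=m(m+3)/2-1$. Let $E_1,\dots,E_{n-m}$ be a Frobenius orthonormal basis of the symmetric matrices of trace zero. Write $H=I+\sum_i\theta_i^*E_i$ and define

$$\theta^*=\big[\theta^*_1,\dots,\theta^*_{n-m},\,x^TH\big]^T,\qquad 
\Psi(y)=\big[-\tfrac12y^TE_1y,\dots,-\tfrac12y^TE_{n-m}y,\;y^T\big]^T .$$

Then

$$q(y)=q_{\theta^*}(y)+\tfrac12x^THx,\qquad\text{where}\quad q_\theta(y):=\tfrac12\|y\|^2-\theta^T\Psi(y). \tag{3}$$

The map $(x,H)\mapsto\theta^*$ is a diffeomorphism onto an open set $\Theta\subset\mathbb R^n$. "Almost every source" refers to Lebesgue measure on $\Theta$. The entries of $\Psi$ are harmonic and linearly independent modulo constants, whereas $q_\theta$ has Laplacian $m$. Hence

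$$\eta^T\Psi-\beta q_\theta\ \text{ is constant on }\mathbb R^m\quad\Longrightarrow\quad \beta=0,\ \eta=0. \tag{4}$$

For two times $\sigma,\tau$, let

$$b(\sigma,\tau)=\tfrac12\|y(\tau)\|^2-\tfrac12\|y(\sigma)\|^2,\qquad c(\sigma,\tau)=\Psi(y(\tau))-\Psi(y(\sigma)).$$

We call $c(\sigma,\tau)$ the *chord* of the pair. We call $(\sigma,\tau)$ a *level pair* if $f(\sigma)=f(\tau)$, or equivalently $v(\sigma)=v(\tau)$. The level pairs form a closed set that does not depend on $g$.

Choose any $a,\gamma,\Delta>0$. The scheme is switched on at a time $t_0\ge0$, and $t_j=t_0+j\Delta$. At time $t_j$ it has the compact set of weighted regression data

$$\mathcal R_j=\Big\{e^{-a(t_j-\sigma)}\big(b(\sigma,\tau),c(\sigma,\tau)\big):\ t_0\le\sigma\le\tau\le t_j,\ f(\sigma)=f(\tau)\Big\}.$$

**Lemma 1.** Every $(z,\phi)\in\mathcal R_j$ satisfies

$$|z-\theta^*(t_j)^T\phi|\le\nu:=2\delta+m(M_1+M_2)\epsilon/a .$$

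*Proof:* Let $q$ be the form centered at $x(t_j)$. By (3), $b-\theta^*(t_j)^Tc=q(y(\tau))-q(y(\sigma))$. For $s\in\{\sigma,\tau\}$,

$$|q(y(s))-v(s)|\le\delta+m(M_1+M_2)\epsilon\,|t_j-s|. \tag{5}$$

Now use $v(\sigma)=v(\tau)$ and the inequality $2se^{-as}\le1/a$ for $s\ge0$. ∎

Thus $z=\theta^{*T}\phi$ is an exact linear parametric model for nominal records. We use the equation with the largest residual, as in the relaxation method [15]:

$$\begin{aligned}
(z_j,\phi_j)&\in\operatorname*{arg\,max}_{(z,\phi)\in\mathcal R_j}|z-\hat\theta(t_j)^T\phi|,\\
\dot{\hat\theta}&=\gamma\phi_j\,(z_j-\hat\theta^T\phi_j),\qquad t_j\le t<t_{j+1}.
\end{aligned}\tag{6}$$

Ties are broken by any rule. Let $\hat H=I+\sum_i\hat\theta_iE_i$ and let $\hat\theta_x$ consist of the last $m$ entries of $\hat\theta$. Set $\hat x=\hat H^{-1}\hat\theta_x$, or $\hat x=0$ if $\hat H$ is singular.

Write $\tilde\theta=\hat\theta-\theta^*$. We have $\|\hat H-H\|\le\|\tilde\theta\|$ and, for invertible $\hat H$, $\hat x-x=\hat H^{-1}(\tilde\theta_x-(\hat H-H)x)$. Therefore

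$$\|\hat x-x\|\le\frac{2(1+M_2)}{\lambda_{\min}(H)}\|\tilde\theta\|\qquad\text{whenever }\|\tilde\theta\|\le\tfrac12\lambda_{\min}(H). \tag{7}$$

It is thus enough to bound $\tilde\theta$.

**Lemma 2.** Let $L=2\max_{\|y\|\le M_1}\|\Psi(y)\|$, $\kappa_0=\gamma\int_0^\Delta e^{-\gamma L^2s}ds$, and $\alpha_j=\min_{\|\eta\|=1}\max_{(z,\phi)\in\mathcal R_j}|\eta^T\phi|$. Then

$$\|\hat\theta(t_{j+1})-\theta^*(t_j)\|\le\big(1-\tfrac14\kappa_0\alpha_j^2\big)^{1/2}\|\tilde\theta(t_j)\|+\sqrt{3\gamma\Delta}\;\nu .$$

For $t\in[t_j,t_{j+1}]$, $\hat\theta(t)$ lies on the segment from $\hat\theta(t_j)$ to $\hat\theta(t_{j+1})$.

*Proof:* Put $\tilde\theta=\tilde\theta(t_j)$, $r=z_j-\theta^*(t_j)^T\phi_j$ and $\hat r=z_j-\hat\theta(t_j)^T\phi_j=r-\tilde\theta^T\phi_j$. Solving (6) gives the last assertion and

$$\hat\theta(t_{j+1})=\hat\theta(t_j)+\kappa\hat r\phi_j,\qquad \kappa=\gamma\int_0^\Delta e^{-\gamma\|\phi_j\|^2s}ds . \tag{8}$$

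Here $\kappa_0\le\kappa\le\gamma\Delta$ and $\kappa\|\phi_j\|^2\le1$. Hence

$$\|\tilde\theta+\kappa\hat r\phi_j\|^2\le\|\tilde\theta\|^2+2\kappa\hat r(r-\hat r)+\kappa\hat r^2\le\|\tilde\theta\|^2-\tfrac12\kappa\hat r^2+2\kappa\nu^2 .$$

The selection rule and Lemma 1 give $|\hat r|\ge\alpha_j\|\tilde\theta\|-\nu$, so $\hat r^2\ge\frac12\alpha_j^2\|\tilde\theta\|^2-\nu^2$. Substitute this and take square roots, noting that $\kappa_0\alpha_j^2\le\kappa_0L^2\le1$. ∎

## IV. STABILITY AND CONVERGENCE

For a compact time interval $J$, define

$$\mu(J)=\min_{\|\eta\|=1}\ \max\big\{|\eta^Tc(\sigma,\tau)|:\ \sigma,\tau\in J,\ f(\sigma)=f(\tau)\big\}.$$

The record is *level exciting* if there are $\alpha,T>0$ such that

$$\mu([t,t+T])\ge\alpha\qquad\text{for all }t\ge0. \tag{9}$$

This condition involves only measured quantities. Informally, the PE condition of [1] prevents a quadratic polynomial from being constant along the path. Condition (9) prevents it from being a function of the reading, unless it is an affine function of $q$.

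### A. Stationary Extremum Localization

Call $\theta\in\Theta$ *$\delta$-consistent* on $J$ if the record on $J$ can be written as in (2) with a stationary source of parameter $\theta$, some profile, and some continuous disturbance bounded by $\delta$.

**Theorem 1.** Consider a nominal record and fix $a,\gamma,\Delta>0$. The following are equivalent.

(i) The record is level exciting.

(ii) There are $K,\lambda>0$ such that, for all $t\ge t_0\ge0$ and all initial estimates, the law (6) satisfies
$$\|\tilde\theta(t)\|\le Ke^{-\lambda(t-t_0)}\|\tilde\theta(t_0)\|.$$

(iii) There are $K,\lambda>0$ and an estimator, of any form, that computes $\hat\theta(t)$ from $t_0$, $\hat\theta(t_0)$ and the record, and satisfies

$$\|\hat\theta(t)-\theta\|\le Ke^{-\lambda(t-t_0)}\|\hat\theta(t_0)-\theta\|+K\delta \tag{10}$$

for all $t\ge t_0\ge0$, all initial estimates, all $\delta\ge0$, and all $\theta$ that are $\delta$-consistent on $[t_0,t]$.

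Under (i), the law (6) satisfies (10) with constants depending only on $m,M_1,\alpha,T,a,\gamma,\Delta$. In particular, they do not depend on $g$.

*Proof:* **(i) implies (ii) and (iii).** Let $\theta$ be $\delta$-consistent on $[t_0,t]$. For $t_j\le t$, Lemmas 1 and 2 apply with $\theta$ in place of $\theta^*$ and with $\nu=2\delta$. For $j\ge j_0:=\lceil T/\Delta\rceil$, condition (9) gives $\alpha_j\ge\alpha e^{-aT}$. Put $\varrho=(1-\kappa_0\alpha^2e^{-2aT}/4)^{1/2}<1$. Iterating Lemma 2 yields

$$\|\hat\theta(t_j)-\theta\|\le\varrho^{\,j-j_0}\|\hat\theta(t_0)-\theta\|+\Big(j_0+\frac1{1-\varrho}\Big)\sqrt{3\gamma\Delta}\;\nu \tag{11}$$

up to and including the first sampling time after $t$. The segment property gives (10). Taking $\theta=\theta^*$ and $\delta=0$ gives (ii).

For both converses, choose $T>0$ with $Ke^{-\lambda T}\le\frac12$. Fix $t_0\ge0$, let $J=[t_0,t_0+T]$, and let $\eta$ be a unit vector attaining $\mu(J)$.

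**(ii) implies (i).** Start (6) with $\tilde\theta(t_0)=\eta$ and put $\xi=\tilde\theta-\eta$. Every regressor used on $J$ satisfies $|\phi_j^T\eta|\le\mu(J)$. Hence

$$\frac{d}{dt}\|\xi\|^2=-2\gamma(\phi_j^T\xi)(\phi_j^T\xi+\phi_j^T\eta)\le\frac\gamma2\,\mu(J)^2 .$$

Since $\xi(t_0)=0$ and $\|\xi(t_0+T)\|\ge\frac12$, we obtain $\mu(J)^2\ge1/(2\gamma T)$.

**(iii) implies (i).** Let $w(t)=\eta^T\Psi(y(t))$ and take any $\beta>\mu(J)$. By compactness, $|w(\sigma)-w(\tau)|\le\beta$ whenever $\sigma,\tau\in J$ and $|v(\sigma)-v(\tau)|$ is sufficiently small. As $w$ is bounded, there is $\Lambda>0$ with

$$|w(\sigma)-w(\tau)|\le\beta+\Lambda|v(\sigma)-v(\tau)|\qquad(\sigma,\tau\in J).$$

The function $h(\ell)=\min_{\sigma\in J}\{w(\sigma)+\Lambda|\ell-v(\sigma)|\}$ is $\Lambda$-Lipschitz, and $0\le w(t)-h(v(t))\le\beta$ on $J$.

Take $s>0$ so small that $s\Lambda<1$ and $\theta=\theta^*+s\eta\in\Theta$. By (3), the quadratic form $q'$ of the source $\theta$ satisfies $q'(y(t))=v(t)-sw(t)+C$ for a constant $C$. Define

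$$d'(t)=s\big(w(t)-h(v(t))\big),\qquad \chi(\ell)=\ell-sh(\ell)+C .$$

Then $\chi$ is an increasing bijection of $\mathbb R$, and on $J$

$$f(t)=(g\circ\chi^{-1})\big(q'(y(t))+d'(t)\big).$$

So $\theta$ is $s\beta$-consistent on $J$.

Start the estimator at $\hat\theta(t_0)=\theta^*$. Applying (10) to $\theta^*$ with $\delta=0$ gives $\hat\theta(t_0+T)=\theta^*$. Applying it to $\theta$ then gives $s\le s/2+Ks\beta$. Letting $\beta\downarrow\mu(J)$, we obtain $\mu(J)\ge1/(2K)$. ∎

The scheme needs no knowledge of $\alpha$ or $T$. If an upper bound on $T$ is known, data older than that bound can be discarded without changing the proof.

*Remark 1 (finite excitation).* For a nominal record one may take $a=0$, since Lemmas 1 and 2 then hold with $\nu=0$. In that case (6) converges exponentially from every initial estimate if and only if $\mu(J)>0$ for a single interval $J\subset[t_0,\infty)$. Indeed, $\alpha_j\ge\mu(J)$ for all large $j$. If no such $J$ exists, some $\eta\ne0$ is orthogonal to all available chords, and $\eta^T\tilde\theta$ is constant.

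*Remark 2 (retaining the guarantee of [1]).* Consider a nominal record. At time $t_j$, take the estimate of [1], rescale it so that $\operatorname{tr}\hat H=m$ (use $0$ if the trace vanishes), and project it onto the ball of radius $j$ in $\mathbb R^n$. From this point, apply the selection rule and the step (8) $j$ times with $\mathcal R_j$ held fixed. By Lemma 2 these steps never increase the error. Under (9), they multiply it by at most $\varrho^{\,j}$ once $j\ge j_0$. This combined scheme therefore converges exponentially to $\theta^*$ both for quadratic fields under PE and for all fields (1) under (9), without being told which case holds.

### B. Drift in Extremum Location

**Theorem 2.** Suppose that Assumption 1 holds and that the measured record satisfies (9). There are $K,\lambda>0$, depending only on $m,M_1,M_2,\alpha,T,a,\gamma,\Delta$, such that (6) satisfies

$$\|\hat\theta(t)-\theta^*(t)\|\le Ke^{-\lambda(t-t_0)}\|\tilde\theta(t_0)\|+K(\epsilon+\delta),\qquad t\ge t_0. \tag{12}$$

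*Proof:* The parameter $\theta^*(\cdot)$ is $m\epsilon$-Lipschitz. By Lemma 2,

$$\|\tilde\theta(t_{j+1})\|\le\varrho_j\|\tilde\theta(t_j)\|+\sqrt{3\gamma\Delta}\,\nu+m\epsilon\Delta,$$

with $\varrho_j=1$ for $j<j_0$ and $\varrho_j=\varrho$ otherwise. Iterate as in (11). Between sampling times, the segment property gives $\|\tilde\theta(t)\|\le\max\{\|\tilde\theta(t_j)\|,\|\tilde\theta(t_{j+1})\|\}+m\epsilon\Delta$. ∎

*Remark 3 (the order $\epsilon$ is optimal).* Suppose $y$ is $M_3$-Lipschitz and $s=\epsilon/M_3<1$. The source $x(t)=sy(t)$ with profile $g$ gives the same record as a stationary source at the origin with profile $v\mapsto g((1-s)^2v)$. For one of the two, any estimator has ultimate location error at least $\frac{\epsilon}{2M_3}\limsup_{t\to\infty}\|y(t)\|$. This upper limit is positive under (9).

### C. Excitation by Multisine Trajectories

A trajectory is a *multisine* if each coordinate is a constant plus a finite sum of sinusoids, with arbitrary real frequencies. We regard it as defined on all of $\mathbb R$. It is *nondegenerate* if no nonconstant polynomial of degree at most two is constant along it.

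The PE condition of [1] implies nondegeneracy. Indeed, the regressor there consists, up to constant factors, of the monomials of degrees one and two in $y$, passed through a stable first order high-pass filter. A polynomial that is constant along $y$ would give a nontrivial combination of its entries that tends to zero.

Call $\theta\in\Theta$ *regular* for $y$ if the chords of the pairs $(\sigma,\tau)\in\mathbb R^2$ with $q_\theta(y(\sigma))=q_\theta(y(\tau))$ span $\mathbb R^n$. The next lemma shows that regularity gives (9), also under small drift and disturbances.

**Lemma 3.** Let $y$ be a nondegenerate multisine. The regular parameters form an open set. For each compact set $\mathcal K$ of regular parameters there are $\alpha,T,\epsilon_0>0$ such that (9) holds, for every profile, whenever $\theta^*(t)\in\mathcal K$ for all $t$ and $\epsilon+\delta\le\epsilon_0$.

*Proof:* Fix a regular $\theta$ and put $u=q_\theta\circ y$. This function is analytic and nonconstant, so it is constant on no interval. For a level $\ell$, let $A_\ell$ and $B_\ell$ be the closures of $\{u>\ell\}$ and $\{u<\ell\}$. These two sets cover $\mathbb R$. Call a pair with $u(\sigma)=u(\tau)=\ell$ *stable* if both times lie in $A_\ell$ or both lie in $B_\ell$.

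If such a pair is not stable, then $A_\ell$ and $B_\ell$ are both nonempty. By connectedness they share a point $t'$, and $u(t')=\ell$. The pairs $(\sigma,t')$ and $(t',\tau)$ are stable, and their chords add up to $c(\sigma,\tau)$. Hence there are stable pairs $(\sigma_i,\tau_i)$, $i=1,\dots,n$, whose chords form a basis.

Choose $\alpha,\rho>0$ and small compact intervals $U_i,V_i$ centered at $\sigma_i,\tau_i$ with the following property. For any choice of times in these intervals, and any path within $\rho$ of $y$ on them, the resulting chords $c_i$ satisfy $\max_i|\eta^Tc_i|\ge\alpha$ for all unit $\eta$.

By stability, $u(U_i)\cap u(V_i)$ contains an interval of positive length. Decrease $\rho$ to less than half of each of these lengths. By the intermediate value theorem, every continuous function within $\rho$ of $u$ takes a common value on $U_i$ and $V_i$. Let $J$ be a compact interval containing all $U_i$ and $V_i$. We have shown:

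(∗) If continuous $y'$ and $u'$ are within $\rho$ of $y$ and $u$ on $J$, then the path $y'$, with the level pairs of $u'$, has $\mu(J)\ge\alpha$.

Openness follows from (∗).

Since $(y,u)$ is almost periodic, there is $T$ such that every interval $[t,t+T]$ contains a translate $J+s$ for which $y(\cdot+s)$ and $u(\cdot+s)$ are within $\rho/2$ of $y$ and $u$ on $J$. By (3) and the estimate used in (5), on $[t,t+T]$ the function $v$ differs from $u$ plus a constant by at most

$$L\|\theta^*(t)-\theta\|+m(M_1+M_2)\epsilon T+\delta .$$

If this is at most $\rho/2$, then (∗) gives $\mu([t,t+T])\ge\alpha$. That is the case when $\theta^*(t)$ lies in a small neighborhood of $\theta$ and $\epsilon+\delta$ is small. Cover $\mathcal K$ by finitely many such neighborhoods, and take the largest $T$ and the smallest $\alpha$ and $\epsilon_0$. ∎

Consequently, for a regular stationary source and exact readings, (6) converges exponentially for every profile. The bound (12) holds for small $\epsilon+\delta$ while the source remains in a compact regular set.

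We next show that, for almost every source, a single repeated reading at two different places implies regularity. The key step is a local analogue of the classical fact that a general hyperplane section of a nondegenerate irreducible projective surface spans its hyperplane.

**Theorem 3.** Let $y$ be a nondegenerate multisine, for example a multisine satisfying the PE condition of [1]. For almost every $\theta\in\Theta$, the parameter $\theta$ is regular if and only if $q_\theta$ takes the same value at two distinct points of the path. In particular, if the path contains a simple closed curve, the regular parameters form an open subset of $\Theta$ of full measure.

*Proof:* If $q_\theta$ is injective on the path, all chords of level pairs vanish and $\theta$ is not regular. A continuous real function on a simple closed curve is never injective, so the last assertion follows from the first and Lemma 3. It remains to prove sufficiency for almost every $\theta$.

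Let

$$G(\theta,\sigma,\tau)=q_\theta(y(\tau))-q_\theta(y(\sigma)),\qquad Z=\{(\theta,\sigma,\tau):\ G=0,\ y(\sigma)\ne y(\tau)\}.$$

On $Z$ we have $\nabla_\theta G=-c(\sigma,\tau)\ne0$, so $Z$ is a smooth manifold. The critical points of its projection to $\Theta$ are those where $\partial_\sigma G=\partial_\tau G=0$. By Sard's theorem, their image is a null set.

Consider a noncritical point $(\theta_0,\sigma_0,\tau_0)\in Z$. After exchanging the times if necessary, $\partial_\tau G\ne0$ there. The implicit function theorem gives an open ball $B\ni\theta_0$, an open interval $U\ni\sigma_0$, and an analytic function $S$ on $B\times U$ such that $(\theta,\sigma,S(\theta,\sigma))\in Z$ and $\partial_\tau G\neq0$ at these points. Put

$$C(\theta,\sigma)=c(\sigma,S(\theta,\sigma))\ne0,\qquad r=\max_{\theta\in B}\ \dim\operatorname{span}\{C(\theta,\sigma):\sigma\in U\}.$$

We claim that $r=n$. Suppose $r<n$. Choose $\bar\theta\in B$ and $\sigma_1,\dots,\sigma_r\in U$ for which the vectors $C(\bar\theta,\sigma_i)$ are independent. For $\theta$ near $\bar\theta$ the vectors $C(\theta,\sigma_i)$ remain independent, so by maximality of $r$ their span contains every $C(\theta,\sigma)$. Projecting a suitable fixed vector onto the orthogonal complement of this span gives a smooth function $\eta(\theta)\ne0$, defined near $\bar\theta$, with

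$$\eta(\theta)^TC(\theta,\sigma)=0\qquad\text{for all }\sigma\in U. \tag{13}$$

Let $A$ be the Jacobian matrix of $\eta$ at $\bar\theta$, and put $u=q_{\bar\theta}\circ y$ and $w=\eta(\bar\theta)^T\Psi\circ y$. Differentiating $G(\theta,\sigma,S)=0$ and (13) with respect to $\theta$ at $\bar\theta$ gives

$$-C+\dot u(S)\nabla_\theta S=0,\qquad A^TC+\dot w(S)\nabla_\theta S=0 .$$

Since $\dot u(S)=\partial_\tau G\ne0$, it follows that

$$A^TC(\bar\theta,\sigma)=-\frac{\dot w(S(\bar\theta,\sigma))}{\dot u(S(\bar\theta,\sigma))}\,C(\bar\theta,\sigma)\qquad(\sigma\in U).$$

The matrix $A^T$ does not depend on $\sigma$ and has finitely many eigenvalues. The continuous ratio $\dot w(S)/\dot u(S)$ is therefore a constant $\beta$ on $U$.

The function $S(\bar\theta,\cdot)$ is nonconstant, because $u(S(\bar\theta,\sigma))=u(\sigma)$ and $u$ is constant on no interval. Thus $w-\beta u$ is constant on an interval, and by analyticity on $\mathbb R$. Nondegeneracy and (4) give $\eta(\bar\theta)=0$, a contradiction. This proves the claim.

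Hence, for suitable $\sigma_1,\dots,\sigma_n$, the analytic function $\det[C(\theta,\sigma_1),\dots,C(\theta,\sigma_n)]$ is not identically zero on $B$. Its zero set is null, and every other point of $B$ is regular. Countably many such balls cover the projection of the noncritical part of $Z$, which completes the proof. ∎

A suitable choice of frequencies removes the exceptional set.

**Theorem 4.** Let $y_1,\dots,y_m$ be real $2\pi$-periodic trigonometric polynomials of degrees $k_1<\dots<k_m=p$. Suppose that $p$ is an odd prime, that $k_1>p/2$, and that the sums $k_i+k_j$, $i\le j$, are distinct. Then $y$ is nondegenerate, and the following hold.

(a) A parameter $\theta\in\Theta$ is regular if infinitely many values are each taken by $q_\theta\circ y$ at five or more points of $[0,2\pi)$.

(b) Suppose in addition that $y_i(t)=\bar y_i+A_i\sin(k_it+\varphi_i)$ with $A_i\ne0$, and that $k_{i+1}-k_i\ge3$ for $i<m$. Then every $\theta\in\Theta$ is regular. Hence, for nominal records, (6) converges exponentially for every source location, every positive definite $H$ and every profile.

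*Proof:* Along the trajectory, the monomials $y_i$ have distinct degrees $k_i\le p$, and the monomials $y_iy_j$ have distinct degrees $k_i+k_j>p$. So if $Q$ is a nonconstant polynomial of degree at most two, the trigonometric degree of $Q\circ y$ is the largest degree among the monomials occurring in $Q$. This proves nondegeneracy.

(a) Let $\mathcal Q$ be the space of polynomials $Q$ of degree at most two such that $Q(y(\sigma))=Q(y(\tau))$ whenever $q_\theta(y(\sigma))=q_\theta(y(\tau))$. If $\eta$ is orthogonal to the chords of all these pairs, then $\eta^T\Psi\in\mathcal Q$. By (4), it suffices to show that $\mathcal Q=\operatorname{span}\{1,q_\theta\}$.

We first claim that every nonconstant $Q\in\mathcal Q$ without a $y_m^2$ term is affine and has a nonzero coefficient of $y_m$.

Let $D$ be the trigonometric degree of $R=Q\circ y$, so $0<D<2p$. Since $H_{mm}>0$, the function $P=q_\theta\circ y$ has degree $2p$. As rational functions of $\zeta=e^{\mathrm it}$, $P$ and $R$ have degrees $4p$ and $2D$.

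Lüroth's theorem [16] states that every subfield of $\mathbb C(\zeta)$ properly containing $\mathbb C$ is generated over $\mathbb C$ by one rational function. Thus $\mathbb C(P,R)=\mathbb C(\omega)$ for a nonconstant rational $\omega$. Degrees multiply under composition, so $\deg\omega$ divides both $4p$ and $2D$.

We can also write $\omega=N_1(P,R)/N_2(P,R)$ with polynomials $N_1,N_2$, where $N_2(P,R)$ has finitely many zeros as a function of $\zeta$. By hypothesis, some value of $P$ is taken at five points of the unit circle, none of which is such a zero. Since $Q\in\mathcal Q$, the function $R$ also takes a single value at these points, and hence so does $\omega$. Therefore $\deg\omega\ge5$.

A divisor of $4p$ that exceeds $4$ is a multiple of $p$. So $p$ divides $2D$, which forces $D=p$. The claim follows from the first paragraph of the proof.

Now suppose $\mathcal Q\ne\operatorname{span}\{1,q_\theta\}$. Subtracting a multiple of $q_\theta$ from an element outside this span gives a nonconstant $Q\in\mathcal Q$ without a $y_m^2$ term. By the claim, $Q$ is affine and involves $y_m$. Then $Q^2\in\mathcal Q$, and for a suitable $\beta$ the polynomial $q_\theta-\beta Q^2\in\mathcal Q$ has no $y_m^2$ term. It is either constant or, by the claim, affine. Thus $H=2\beta\,\nabla Q\,\nabla Q^T$ has rank at most one. This contradicts positive definiteness, as $m\ge2$.

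(b) We have $2k_1>p\ge k_1+3$, so $k_1>3$. The nonzero frequencies of $P=q_\theta\circ y$ are among $k_i$, $k_i+k_j$ and $|k_i-k_j|$, and all are at least $3$. Let $\bar P$ be the mean of $P$. Then $P-\bar P$ is nonzero and orthogonal to all trigonometric polynomials of degree at most two.

By the classical Sturm–Hurwitz argument, $P-\bar P$ changes sign at least six times per period. Otherwise it would change sign at exactly two or four times $s_i$. The product $\prod_i\sin((t-s_i)/2)$ would then be a trigonometric polynomial of degree at most two with the same sign changes, contradicting orthogonality.

Every value close to $\bar P$ is therefore taken at least six times, and (a) applies. Convergence follows from Lemma 3 and Theorem 1. ∎

## V. EXAMPLES

The following examples are verified analytically.

*Example 1 (trajectories that work for every source).* Theorem 4(b) applies, with arbitrary phases and nonzero amplitudes, to the frequencies $(4,7)$ in the plane and $(10,13,17)$ in space.

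For general $m$, there are integers $0=s_1<\dots<s_m=O(m^2)$ with distinct sums $s_i+s_j$, $i\le j$ [17]. Take a prime $p$ with $6s_m<p<12s_m$ and use the frequencies $p-3s_i$. The highest frequency is then $O(m^2)$. This order is optimal among $2\pi$-periodic trigonometric trajectories. Indeed, regularity requires the $n$ entries of $\Psi\circ y$ to be independent modulo constants, so the highest frequency $p$ must satisfy $4p\ge n$.

*Example 2 (the first scenario of [1]).* Let

$$y(t)=[\sin4t+\sin5t,\ \ \sin2t+\sin3t]^T,\qquad x=[1,\ 2]^T,$$

and let $H$ be proportional to $H_0=\begin{bmatrix}1&0.2\\0.2&2\end{bmatrix}$. After exchanging the coordinates, the degrees $(3,5)$ satisfy the hypotheses of Theorem 4. The function $W=(y-x)^TH_0(y-x)$ satisfies

$$W(\tfrac\pi6)<1,\quad W(\tfrac\pi2)=18,\quad W(\pi)=9.8,\quad \dot W(\pi)=11.2,\quad W(\tfrac{3\pi}2)=6.8,\quad W(\tfrac{11\pi}6)>30 .$$

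So $W-9.8$ changes sign at least six times per period, and this source is regular by Theorem 4(a). From exact readings, the law (6) localizes it exponentially fast for every strictly decreasing profile.

*Example 3 (PE does not suffice for every source).* The figure eight $y(t)=[\sin t,\ \sin2t]^T$ contains a simple closed curve. It is periodic and nondegenerate, so it satisfies the PE condition of [1]. Take $H=I$ and $x=[\xi,\ 0]^T$ with $\xi>3$. With $s=\sin t$,

$$q(y(t))=\tfrac12(s-\xi)^2+2s^2(1-s^2).$$

The derivative with respect to $s$ is $5s-8s^3-\xi$, which is negative on $[-1,1]$. All these sources therefore produce the same record under suitable profiles, and no estimator can distinguish them. Hence "almost every" cannot be replaced by "every" in Theorem 3.

## VI. CONCLUSION

We have extended adaptive extremum localization from quadratic fields to ellipsoidal fields with an arbitrary unknown strictly decreasing profile, with the Hessian identified up to scale. For nominal records, level excitation characterizes uniform exponential convergence of the proposed law, and no robust, uniformly exponentially convergent estimator can do without it. Under this condition the error due to drift has the optimal order. On multisine paths containing a loop, the condition follows from PE for almost every source, and on the trajectories of Theorem 4(b) it holds for every source.

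Two questions remain open here: whether a finite dimensional estimator can work under exactly the same condition, and how to choose the trajectory to maximize the excitation level under a speed constraint.

## REFERENCES

[1] H. Demircioglu, I. Fadakar, and B. Fidan, "Adaptive Hessian estimation based extremum localization," arXiv:1811.04527, 2018.

[2] S. Dandach, B. Fidan, S. Dasgupta, and B. D. O. Anderson, "A continuous time linear adaptive source localization algorithm, robust to persistent drift," *Systems & Control Letters*, vol. 58, pp. 7–16, 2009.

[3] B. Fidan and I. Umay, "Adaptive environmental source localization and tracking with unknown permittivity and path loss coefficients," *Sensors*, vol. 15, pp. 31125–31141, 2015.

[4] G. Chowdhary and E. Johnson, "Concurrent learning for convergence in adaptive control without persistency of excitation," in *Proc. IEEE Conference on Decision and Control*, 2010.

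[5] S. Aranovskiy, A. Bobtsov, R. Ortega, and A. Pyrkin, "Performance enhancement of parameter estimators via dynamic regressor extension and mixing," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[6] A. Saoud, R. S. Johnson, and R. G. Sanfelice, "Robust hybrid finite-time parameter estimation without persistence of excitation," arXiv:2603.02534, 2026.

[7] A. Ghaffari, M. Krstic, and D. Nesic, "Multivariable Newton-based extremum seeking," *Automatica*, vol. 48, pp. 1759–1767, 2012.

[8] J. Chen and U. Mitra, "Unimodality-constrained matrix factorization for non-parametric source localization," arXiv:1711.07457, 2017.

[9] R. K. Patra, M. Banerjee, and G. Michailidis, "A semi-parametric model for target localization in distributed systems," arXiv:2012.02025, 2020.

[10] M. K. Banavar et al., "Ordinal UNLOC: Target localization with noisy and incomplete distance measures," arXiv:2105.02671, 2021.

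[11] A. Xu and M. A. Davenport, "Simultaneous preference and metric learning from paired comparisons," in *Advances in Neural Information Processing Systems*, 2020.

[12] K.-F. Ssu, C.-H. Ou, and H. C. Jiau, "Localization with mobile anchor points in wireless sensor networks," *IEEE Trans. Vehicular Technology*, vol. 54, 2005.

[13] H. Ahn, H. Ichimura, J. L. Powell, and P. A. Ruud, "Simple estimators for invertible index models," *Journal of Business & Economic Statistics*, vol. 36, 2018.

[14] E.-W. Bai and J. Reyland, "Towards identification of Wiener systems with the least amount of a priori information on the nonlinearity," *Automatica*, vol. 44, 2008.

[15] T. S. Motzkin and I. J. Schoenberg, "The relaxation method for linear inequalities," *Canadian Journal of Mathematics*, vol. 6, 1954.

[16] B. L. van der Waerden, *Algebra*, vol. I. Springer, 1991.

[17] P. Erdős and P. Turán, "On a problem of Sidon in additive number theory, and on some related problems," *Journal of the London Mathematical Society*, vol. 16, 1941.
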